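# The genus of the three-letter codon graph, and of the group $\mathbb Z_3^n$, for all large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract**. Words of length $n$ over a three-letter alphabet form a graph in which two words are adjacent if they differ by one letter. Its orientable genus is also the genus of the group $\mathbb Z_3^n$, a case left open by the classical work on abelian groups. We prove that for all sufficiently large $n$ this genus equals $1+\lceil(3^{n-1}(5n-12)+n)/8\rceil$. The term $n$ is invisible to Euler's formula and arises because every position of the word forces a defect in the surface. To attain the bound, we find all linear conservation laws obeyed by quadrilateral faces and place the defects so as to satisfy them. We then complete a random partial embedding by local switches. The threshold on $n$ is not computed.

## 1. Introduction

Tlusty (2007) represents the likely errors of a molecular code by a graph whose vertices are codons and whose edges are one-letter changes. He proposes that the genus of this graph limits the number of amino-acids, and calculates it from embeddings with quadrilateral faces. One of his basic examples is the doublet code on three letters, a torus. For words of length $n$ on three letters the graph is the Cartesian power $G=K_3^n$, and the quadrilateral count would give $1+3^n(n-2)/4$. But $G$ contains triangles, and it is not clear how many of them can be faces without making the other faces long.

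This is also an old question in topological graph theory. The genus of a group is the least orientable genus of its Cayley graphs. Every generating set of $\mathbb Z_3^n$ contains a basis, so the genus of this group is the genus of $G$. The two-letter analogue was solved by Ringel (1955) and by Beineke and Harary (1965). Jungerman and White (1980) found the genus of most abelian groups without $\mathbb Z_3$ factors. The single group $\mathbb Z_3^3$ required two further papers: its genus is 7 (Mohar et al., 1985; Brin and Squier, 1988). We know of no earlier determination of the genus for any $n\ge4$, or of its leading term.

**Theorem 1.** *For all sufficiently large $n$, the orientable genus of $K_3^n$, and hence of $\mathbb Z_3^n$, is*

$$(1)\qquad \gamma=1+\left\lceil\frac{3^{n-1}(5n-12)+n}{8}\right\rceil .$$

*The right-hand side is a lower bound for every $n\ge2$.*

The genus is thus asymptotically $5/6$ of the quadrilateral count.

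Several ideas in the proof are borrowed. Solving a decomposition problem first with signed coefficients goes back to Graver and Jurkat (1973) and Wilson (1973). Converting a signed solution into a true one inside a random template is the strategy of Keevash (2014), and our conversion is modeled on the boosters and hinges of Delcourt, Kelly and Postle (2024). We also use random routing (Valiant and Brebner, 1981) and nested commutators (Barrington, 1989).

We first prove the lower bound. We then describe the conservation laws and the template, and finally assemble the surface. The supporting proofs are in Appendices A–D.

## 2. Every position of the codon forces a defect

The vertex set of $G$ is $\mathbb Z_3^n$, with the Hamming distance. A *subgrid* is obtained by fixing some coordinates, and the others are its *directions*. A *line* is a one-dimensional subgrid, that is, a triangle. Each edge lies on one line and consists of two opposite *arcs*. A *square* is a directed 4-cycle. It is always the product of two edges in different directions. The $i$-th *winding number* of a closed walk is one third of the sum of its steps $\pm1$ in direction $i$.

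A *complex* is a family of closed walks, called faces, that uses every arc of some set of lines exactly once. Each *corner* $x\to v\to y$ of a face sends the edge $vx$ to the edge $vy$. This defines a permutation of the covered edges at $v$, whose cycles we call the *links* at $v$. An orientable cellular embedding is a complex that covers all lines and has one link at each vertex.

Take a minimum genus embedding, with $n\ge2$. It is cellular, its faces of lengths 3 and 4 are lines and squares, and no line bounds two faces. Let $s$ be the number of lines that bound no face, plus the sum of $L-4$ over all faces of length $L>4$. With $E=n3^n$ edges and $F$ faces we have $4F=7E/3-s$. Euler's formula becomes

$$(2)\qquad 8(\gamma-1)=3^{n-1}(5n-12)+s .$$

Call a direction *full* if all its $3^{n-1}$ lines bound faces. These faces have odd total winding, whereas the total over all faces is zero. Hence some face of length $L>4$ winds in each full direction. A face that winds in $r\ge2$ directions has $L-4\ge3r-4\ge r$, and for $r=1$ we also have $L-4\ge r$. Each direction that is not full contributes a missing triangle. Therefore $s\ge n$, which proves the lower bound.

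Since $\gamma$ is an integer, it remains to find an embedding with $s\le n+6$.

## 3. Conservation laws dictate where the defects may sit

A *cycle* is an integer combination of arcs with equal inflow and outflow at every vertex. Opposite arcs are independent generators, and their sum is a *digon*. Let $\mathcal L$ be the group generated by the squares. Besides its winding numbers, a cycle has the following *charges*:

- $\lambda$ is its number of arcs, modulo 4.
- $h_{ia}$ is the number of arcs inside the hyperplane $x_i=a$ minus the number leaving it, modulo 4.
- $\kappa_{iajb}$, for $i\ne j$, is the number of arcs $x\to y$ with $x_i=a$ and $y_j=b$, modulo 2.

All charges vanish on squares. This is immediate for $\lambda$ and $h$. For $\kappa$, suppose first that $i$ is a direction of the square. Its arcs with $x_i=a$, if any, are two consecutive arcs whose heads have the same $j$-th coordinate. If $i$ is not a direction, we use the fact that each value of the $j$-th coordinate occurs at an even number of its vertices.

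We define four kinds of *basic cycles* at a vertex $x$, where $a,b\in\{1,2\}$ and $i<j$:

- the $n$ positively oriented lines through $x$;
- the digons $d_{ia}$ on the edges $\{x,x+ae_i\}$;
- the sums $c_{iajb}$ of $d_{ia}$ and its translate by $be_j$;
- the sum $\sigma$ of the three digons on the line through $x$ in direction 1.

**Lemma 2** (Appendix A). *Let $n\ge3$. Modulo $\mathcal L$, the cycles form the direct sum of the cyclic groups generated by the basic cycles at $x$. The four kinds have orders $\infty,4,2,2$. A cycle lies in $\mathcal L$ if and only if its winding numbers and charges vanish.*

For a vector $a$, let $X_a$ translate arcs by $a$ and reverse them, and put $\Delta_a=1+X_a$.

**Lemma 3** (Appendix A). *If $a,b,c$ are unit steps in distinct directions and $Z$ is a cycle, then $\Delta_a\Delta_b\Delta_cZ\in\mathcal L$. Its expression uses a bounded number of squares per arc of $Z$, all within the translates of that arc by subsums of $a+b+c$.*

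We use two kinds of defect. A *doubled line* bounds no face, so all six of its arcs lie in other faces. A *hexagon* is the face

$$00\to10\to11\to21\to22\to02\to00$$

in a two-dimensional subgrid. It uses one arc on each of the six lines there. The two kinds contribute 1 and 2 to $s$, respectively.

**Lemma 4** (Appendix B). *For large even $n$ there are $n/2$ hexagons that together use every direction once. For large odd $n$ there are $n+2$ distinct doubled lines, an odd number in each direction. They can be placed so that:*

*(a) each ball of radius $n/10$ meets at most 27 defects;*

*(b) for any orientation of all lines, the sum of the oriented lines, plus the reverses of the doubled lines, minus the hexagons, has zero charges.*

## 4. A random template covers almost all of the graph

Write the values of a coordinate as $0,\pm1$. In a pair of coordinates, four lines avoid the origin. Orient them so that the *central square* on the points $(\pm1,\pm1)$ is directed. Their other arcs form a directed octagon $O$ through the eight nonzero points. Call its vertices alternately even and odd. Let $O^+$ be its edges directed from even to odd, and $O^-$ the others.

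Now take $k\ge2$ cyclically ordered pairs and the vertex set $O^k$. Orient each copy of a factor as above if the other factors have even total parity, and oppositely otherwise. Then all $O^+$ edges go from even to odd vertices, and all $O^-$ edges go from odd to even. Hence the products $O_t^+\times O_{t+1}^-$ are squares. For fixed $t$ they partition the vertices, and we call them a *layer*.

The layers, the central squares and the reversed lines form a complex, which we call a *cell*. It has one link at each vertex. This link meets the layers in cyclic order, in one sense at even vertices and in the other sense at odd vertices. To *mirror* a cell is to reverse all its faces.

Partition the vertices of $K_3^{2k}$ according to their set of nonzero pairs. Each class with at least two such pairs carries a cell. These are the *main cells*.

**Lemma 5.** *There are complexes in $K_3^d$, consisting of squares and one triangle on each covered line, in which the number of uncovered lines plus the total number of links is $o(d3^d)$. For even $d$ they contain the main cells.*

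*Proof.* Let $\phi(d)\le1$ be the least possible value of this number, divided by the number of lines. Clearly $\phi(2k+1)\le\phi(2k)+o(1)$. The main cells have at most $3^{2k}$ links. Apart from $4k$ lines, they miss only the lines on which the partner of the varying coordinate is zero. These are one third of all lines.

They split into full subgrids. To obtain one, fix the second coordinates of all pairs, and fix the first coordinate wherever the second is nonzero. The others are obtained with the roles exchanged. A random one of these lines lies in a subgrid of dimension $1+\mathrm{Bin}(k-1,1/3)$. Filling the subgrids optimally gives

$$\phi(2k)\le\tfrac13\,\mathbb E\,\phi\big(1+\mathrm{Bin}(k-1,1/3)\big)+o(1).$$

Thus $\limsup\phi=0$, and this construction has the stated properties. ∎

*Units and blocks.* Let $M\ge12$ be an absolute constant large enough for Lemma 9 below, and put $u=138M$. The letter $C$ denotes absolute constants, which may change between occurrences. Let $q$ be a large constant chosen later.

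Divide the coordinates into $\nu$ *units* of size $u$ or $u+1$, arranged in *blocks* of $q$ or $q+1$ equal units. This is possible for all large $n$, because the four block sizes have no common factor.

A *frame* of a unit orders its coordinates and labels the values of each by $0,\pm1$. It divides the first $u$ coordinates into $M$ numbered *windows* of 69 pairs. Given frames and an order of the units in a block, we concatenate the windows with the same number into a *row*.

A *fiber* of a block $A$ is a subgrid with direction set $A$. Inside a fiber, put the complex of Lemma 5 on every subgrid spanned by a row, and on every subgrid spanned by the coordinates left out of the rows. Call the uncovered lines *free*, and *mark* one square in each link. A fiber then has at most $\varepsilon q3^{|A|}$ free lines and marked squares, where $\varepsilon\to0$ as $q\to\infty$.

*The random choices.* Let $J_A$ be the union of the $\lceil\log^2n\rceil$ blocks that follow $A$ cyclically. A *cluster* of $A$ is a subgrid with directions $A\cup J_A$. For each block and each of its clusters, make the following choices independently and uniformly.

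1. Choose frames and an order for the units of $A$, and use them in all $A$-fibers of the cluster. Mirror each main cell of each row with probability $1/2$.
2. Choose an origin in $\mathbb Z_3^{J_A}$.
3. For each free line $\ell$ of the fiber and each $I\subseteq J_A$ with $|I|\ge|J_A|/2$, choose three coordinates of $I$.

Consider the copies of $\ell$ in the fibers that differ from the origin exactly on $I$. The three chosen coordinates divide them into *bundles* of eight. We orient the lines of each bundle alternately, so that its sum lies in $\mathcal L$ by Lemma 3. Free lines in no bundle are *residual*. The union of the complexes in all fibers is the *template*.

*Sparse families.* A *rod* is a subgrid spanned by one unit. Its *neighbors* are its translates by nonzero vectors supported on one other unit. Give each rod an independent uniform label in $[0,1]$.

A *site* is a subgrid spanned by at most four units. The site of a line, square or bundle is the smallest site containing it. A multiset of sites is *$\delta$-sparse* if two conditions hold:

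- Every vertex lies in at most $\delta\nu$ sites.
- For every rod $L$, there are at most $\delta\nu$ pairs consisting of a neighbor of $L$ and a site containing that neighbor.

*Patterns.* In a main cell of a row, choose $k\ge2$ consecutive nonzero pairs of one window and fix all other coordinates. The resulting copy of $O^k$, with its triangles, its central squares and the $k-1$ layers between consecutive pairs, is a *brick*.

A *root* is a set of at most five sites, each spanned by at most three units, with connected union. A unit $U$ is *fresh* if its block contains no direction of the root. Adding the directions of $U$ *enlarges* each site of the root, and the added rods are *new*. We identify the first $u$ coordinates of every fresh unit with $\mathbb Z_3^u$, placing the root at the origin.

A *pattern* is a set of possible bricks on the new rods that would all be present for some choice of frames, the same in every cluster, and some choice of mirrorings. Through the identification, one pattern makes sense for every fresh unit.

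**Proposition 6** (Appendix C). *For every $\theta\in(0,1]$ there is $\delta(\theta)>0$, independent of $q$, with the following property. Given $\delta_0>0$, a radius $\rho$ and finitely many values of $\theta$, there is $q$ such that, for all large $n$, some template satisfies:*

*(a) The sites of the marked squares and bundles are $\delta_0$-sparse.*

*(b) Every ball of radius $\rho$ meets at most $\sqrt n$ residual lines.*

*(c) The rods with label at most $\theta$ are $C\theta$-sparse, and their edges form a connected spanning subgraph.*

*(d) Let $\mathcal S$ be a $\delta(\theta)$-sparse multiset, some of whose members are partitioned into roots, each with a pattern. Then fresh units can be chosen so that all patterns are present in the template, no new rod belongs to two roots or lies in a site of $\mathcal S$, and $\mathcal S$ together with the enlarged sites is $C\theta$-sparse.*

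We now insert the defects of Lemma 4. Erase the complex in each fiber that contains a line used by a defect. Declare all lines of these fibers free and residual. Dissolve every bundle with a line in one of them, making its lines residual too. By Lemma 4(a), each ball of radius $\rho$ still meets $O(\sqrt n)$ residual lines.

Once the residual lines are oriented, we add the hexagons as faces. We also add the reverse of each free line that is not doubled. Let $\Lambda$ be the set of arcs that remain uncovered.

**Proposition 7** (Appendix D). *Let $\rho$ be a sufficiently large absolute constant, and let $n$ be large. The residual lines can be oriented, consistently with the hexagons, so that*

$$(3)\qquad \Lambda+\sum_jB_j=\sum_jW_j,$$

*where the $B_j$ and $W_j$ are squares whose sites form a $C\delta_0$-sparse multiset.*

## 5. Four rounds of switches turn the template into a surface

A *binary cube* is a product of two-element sets in some directions and single values in the others. In a binary 4-cube, orient directions $i,b$ from even to odd vertices, and directions $j,d$ from odd to even. Its arcs split into eight squares of types $(i,j)$ and $(b,d)$. They also split into eight squares of types $(i,d)$ and $(b,j)$. A *switch* replaces one splitting by the other. At each of the 16 vertices it exchanges the continuations of two corners.

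If the directions of a binary cube come in pairs $(i,i')$, we call its squares of type $(i,i')$ *ports*.

**Lemma 8.** *Take a binary cube with at most $M$ pairs of directions, each pair within one unit. Any ports with distinct vertex sets, lying on the new rods of a root, are central squares in the middle pairs of line-disjoint 69-pair bricks that form a pattern.*

*Proof.* Make the $k$-th pair the middle pair of window number $k$ in its unit. Label all values taken on the cube as nonzero. Each port then determines a brick. Ports in different pairs belong to different rows. Distinct ports in the same pair differ in a coordinate outside their row. The bricks therefore lie in different cells, and each can be mirrored as needed. ∎

In particular, we may *request* any edge-disjoint squares that lie on the new rods and in a binary cube with at most $M$ directions. To do so, give each direction $i$ an unused partner $i'$ in its unit. A requested square of type $(i,j)$ is produced by one switch from the eight ports of its 4-cube in directions $i,j,i',j'$. Each of these ports determines an edge of the requested square, so all the ports are distinct.

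A *trade* is a set of ports with distinct vertex sets, together with a second partition of their arcs into squares. Its *parity vector* records, at each vertex, the parity of the permutation by which the continuations of the corners change. We write $\mathbf 1_x$ for the indicator vector of a vertex $x$.

**Lemma 9.** *For an edge $xy$ of a binary cube with sufficiently many pairs of directions, some trade has parity vector $\mathbf 1_x+\mathbf 1_y$ and does not use the port through $xy$.*

We prove this in Round 3, using the moves of the first two rounds.

Choose constants in the order $\theta_4\gg\theta_3\gg\theta_2\gg\theta_1\gg\delta_0$. In Round $k$ we apply Proposition 6(d) with $\theta=\theta_k$. Initially $\mathcal S$ consists of the sites of the marked squares, the residual lines and the squares in Eq. 3. Each round adds its roots and its enlarged sites to $\mathcal S$. Replacing each site by boundedly many subsites changes the sparsity by an absolute factor, so the hypothesis of (d) holds in every round. Every template face altered so far lies in a site of $\mathcal S$. Hence the bricks supplied by (d) are intact.

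*Round 1: separating the arcs.* For each $B_j$, introduce private extra copies of its four arcs, called *ghosts*. By Eq. 3, the ghosts and the arcs of $\Lambda$ can be partitioned into faces that are copies of the $W_j$.

For each of these faces, and for each remaining marked square, add two fresh directions to form a binary 4-cube. In a fresh direction we always step by $+1$. Request the other seven squares of the splitting that contains the given face, and switch. Each arc $e$ of that face now lies in its own square $F(e)$, whose other three arcs come from ports.

*Round 2: removing the ghosts.* Let $e_1,\dots,e_4$ be the ghosts of $B_j$. As a root take the site of $B_j$ and the four enlarged sites containing the squares $F(e_k)$. The second direction of $F(e_k)$ is not a direction of $B_j$, because new rods avoid the site of $B_j$. All five squares therefore lie in one binary cube.

Take fresh directions $b,b',d_1,\dots,d_4$. Consider the 4-cube spanned by $B_j,b,b'$, with one splitting containing $B_j$. In its other splitting, each $e_k$ lies in a square $F'(e_k)$ with second direction $b_k\in\{b,b'\}$, and there are four further squares. Request these four. Also request the seven squares needed to switch $F(e_k)$ in the 4-cube with added directions $b_k,d_k$, oriented so that this switch produces $F'(e_k)$.

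The requested squares are edge-disjoint. An edge with direction $d_k$, or displaced in $d_k$, belongs only to the $k$-th set of seven. The remaining edges of that set are the translate of $F(e_k)$ in direction $b_k$, and the $b_k$-edges at the vertices of $F(e_k)$. Adjacent ghosts have different $b_k$, and opposite ghosts have vertex-disjoint squares $F(e_k)$. Inside the 4-cube of $B_j$, these remaining edges all belong to $F'(e_k)$.

Perform the four switches, and then switch the 4-cube of $B_j$. Its four ghosts now form a face, which we delete. We obtain a complex that covers $G$. Its faces are squares, the hexagons, and one triangle on every line that is not doubled.

*Round 3: making the number of links odd.* We first prove Lemma 9, adding unused pairs of directions whenever needed.

Suppose a trade has parity vector $p$, and let $K$ be the 4-cube on two unused pairs. Take the 15 nontrivial translates of the trade along $K$, together with the switch on $v+K$ for each $v$ in the support of $p$. This trade also has parity vector $p$. Each of its ports either has directions in $K$ or is displaced along $K$. Using different cubes $K$ for different trades makes their ports distinct. Hence sums of parity vectors are parity vectors.

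The indicator of a 4-cube on two pairs is a parity vector, by a single switch. So is the indicator of a 4-cube in unprimed directions. Indeed, requesting its eight squares and switching gives this indicator plus eight indicators of the first kind.

Now let $Q$ be a square containing $x\to y$, in directions that we name as unprimed. Take two ghost copies $B_1,B_2$ of $Q$. Exchange their copies of $x\to y$ to obtain faces $W_1,W_2$. This changes the corners by one transposition at $x$ and one at $y$. Apply the moves of Rounds 1 and 2, using separate new directions for each face. They restore the ghost faces $B_1,B_2$, so their net effect on the ports is a trade.

Its parity vector is $\mathbf 1_x+\mathbf 1_y$ plus indicators of 4-cubes of the two kinds above. Adding these indicators proves the lemma, since after the displacement along $K$ no port passes through $xy$. Only an absolute number of pairs is used. ∎

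Take a spanning tree of the graph in Proposition 6(c), with $\theta=\theta_2$. Choose a set of tree edges whose odd-degree vertices are exactly the vertices with an even number of links, with at most one exception. For each chosen edge, take its rod as a root and plant the trade of Lemma 9 by means of Lemma 8. All pairs except that of the edge go in the fresh unit. After the trades, every vertex but at most one has an odd number of links.

*Round 4: merging the links.* Call the edges of the ports planted in Rounds 1–3 *guarded*. We claim that every link contains a guarded edge.

If $e$ is an arc of $\Lambda$ or of a marked square, then $F(e)$ is still a face. Any link through the edge of $e$ therefore contains a guarded edge. A link through a hexagon edge also contains the other edge of that line at the same vertex, and that edge carries an arc of $\Lambda$. So a link with no guarded edge would be an unchanged link of the template. This is impossible, because each such link met a marked square.

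In a planted brick, only the port has been altered. A link through a guarded edge at $v$ therefore continues, across a triangle, through the 34 pairs on one side of the middle pair. These give two bricks of 17 pairs through $v$, which we call *modules*. Modules belonging to different links are line-disjoint. This remains true for links at different vertices of one port, since the middle pair takes different values there.

Number the links at $v$, and consider the triples $(1,2,3),(3,4,5),\dots$. Each link occurs at most twice, so each triple can be given its own modules $R_1,R_2,R_3$. Their coordinate sets are disjoint, and their rods form a root. We show how to merge the three links while preserving the number of links at every other vertex.

In the fresh unit take 17-pair bricks $Y,Y'$ through $v$, in different windows. Consider the four products

$$R_1\times Y,\qquad R_2\times Y,\qquad R_1\times Y',\qquad R_3\times Y' .$$

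In each product, require a translate of either factor over every vertex of the other. Mirror the translate when that vertex has parity opposite to $v$.

The required bricks, other than the three modules themselves, form a pattern. For the units of the root, use their actual frames at $v$. Translates of modules over the same vertex are compatible, because the originals coexist and are mirrored together. Any other two required bricks lie in different fibers or different rows.

Number the 16 layers of each of the five bricks in the order in which its link at $v$ meets them. At any vertex, the links of all our bricks meet the layers in a common order, either increasing or decreasing. In a product $R\times Y$, we may switch all the 4-cubes formed by a square of layer $k$ of $R$ and a square of layer $k$ of $Y$. At each vertex of the product, this exchanges the two link segments at layer $k$. The four products thus supply transpositions

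$$g=(R_1\,Y),\quad g'=(R_2\,Y),\quad h=(R_1\,Y'),\quad h'=(R_3\,Y').$$

Apply the $k$-th letter of the 16-letter word $[[g,g'],[h,h']]$ in layer $k$. At each vertex, the entrances of the segments are joined to their exits according to this word or its inverse, after deleting the letters whose products miss that vertex.

Both $g$ and $g'$ act only on the brick $Y$ through $v$, and both $h$ and $h'$ act only on $Y'$. These bricks meet only at $v$. At every other vertex one inner commutator is trivial, so each entrance still leads to its own exit.

At $v$, the inner commutators are 3-cycles sharing only $R_1$. Their commutator is a 3-cycle on $R_1$ and one further symbol from each. Inverting the inner commutators if necessary, we make it a 3-cycle on $R_1,R_2,R_3$. This merges the three links.

*Conclusion.* Every vertex now has one link, except possibly one vertex with two. All replaced faces were squares and were replaced by squares. Hence $4F=7E/3-s_0$, where $s_0=n$ for even $n$ and $s_0=n+2$ for odd $n$. At the exceptional vertex, exchange the continuations of two corners in different links. This merges the links and changes $F$ by one. The result is an embedding with $s\le s_0+4\le n+6$, and Theorem 1 follows. ∎

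## 6. Limitations of the result and open questions

1. We have not computed the threshold on $n$, and the proof would give an enormous one. Some threshold is necessary: at $n=3$, Eq. 1 gives 5, whereas the genus is 7.

2. The theorem concerns orientable surfaces and a three-letter alphabet. It does not determine the genus of the natural 48-codon or 64-codon graph.

3. Heawood's formula and Eq. 1 give a coloring number asymptotic to $\sqrt{5n3^n/2}$, in place of $\sqrt{3n3^n}$ from the quadrilateral count. We do not claim that this number limits the number of amino-acids. The analogous bound on eigenvalue multiplicity fails for smooth surfaces (Fortier Bourque et al., 2023).

**Tables**

| Word length | Defects placed | $s_0$ | Minimum of $s$ |
|---|---|---|---|
| $n$ even | $n/2$ hexagons | $n$ | $n+4$ |
| $n\equiv1 \pmod 4$ | $n+2$ doubled lines | $n+2$ | $n+6$ |
| $n\equiv3 \pmod 4$ | $n+2$ doubled lines | $n+2$ | $n+2$ |

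Table 1. **The excess $s$ in Eq. 2 for large $n$.** The last column is the least $s\ge n$ for which Eq. 2 gives an integer genus.

**Appendix A**

*The group generated by the squares* – We prove Lemma 2, taking $x=0$ and calculating modulo $\mathcal L$. If digons are also set to zero, reversing an arc negates it, and squares allow steps in different directions to commute. Every cycle is therefore a combination of digons and the $n$ lines through 0.

Let $e$ be a pair of values in some direction $i$. Write $g(e,y)$ for the digon on this pair with other coordinates $y$. The digons of a square sum to zero, as we see by adding the square to its reverse. The same holds for the digons of a binary 3-cube, and for those of a two-dimensional subgrid. Indeed, their six or nine squares, coherently oriented as a sphere or a torus, use every arc once.

Subtracting two opposite faces of a 3-cube shows that its four parallel digons sum to zero. Thus, for an edge $yy'$, the sum $g(e,y)+g(e,y')$ changes sign under a unit translation in a third direction. Going around a line shows that this sum has order dividing two. It therefore depends only on $e$ and on the pair of values $f$ that $yy'$ takes in its direction $j$. Call it $c(e,f)$. The relation for a square gives $c(e,f)=c(f,e)$. Summing over the three pairs $f$ in direction $j$ gives

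$$(\mathrm{A1})\qquad 2g(e,y)=\sum_f c(e,f).$$

Hence $4g(e,y)=0$, and $2g(e,y)$ is independent of $y$.

Let $\sigma_i$ be the sum of the digons on the $i$-th line through 0. In a three-dimensional subgrid, let $T_i$ be the sum of the 27 digons in direction $i$. The torus relation gives $T_i+T_j=0$ for all three pairs of directions. Therefore $0=2T_i=18\sigma_i=2\sigma_i$. The torus relation in one plane also expresses $\sigma_i+\sigma_j$ as a sum of terms $c(e,f)$.

By symmetry, Eq. A1 and $2\sigma_i=0$, every $c(e,f)$ is a combination of the $c_{iajb}$ and $d_{ia}$. With $\sigma=\sigma_1$ we then obtain every $\sigma_i$, every $g(e,0)$, and finally every digon. So the basic cycles generate, and $4d_{ia}=2c_{iajb}=2\sigma=0$.

Now take a combination of basic cycles with zero winding numbers and charges. The coefficients of the lines vanish. For $a,b\ne0$ and $i<j$, the charge $\kappa_{iajb}$ is the coefficient of $c_{iajb}$ modulo 2, so these terms may be dropped. Let $\beta$ be the coefficient of $\sigma$. The charge $h_{ia}$ shows that the coefficient of $d_{ia}$ is $2\beta$ modulo 4 for $i=1$, and zero modulo 4 otherwise. Then $\lambda=2\beta$, so $\beta$ is even. This proves Lemma 2. ∎

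For Lemma 3, put $P_a(x)=\Delta_b\Delta_c(x\to x+a)$, and define $P_b,P_c$ similarly. A bar denotes reversal. Then $P_a+\overline{P_b}$ is the result of applying $\Delta_c$ to a square, and likewise for any two distinct indices. Hence $P_a\equiv P_b\equiv P_c\equiv-\overline{P_a}$ modulo $\mathcal L$. Call this class $P(x)$.

Given an arc $x\to y$, assume by symmetry that its direction is not that of $a$. Then

$$\Delta_a(x\to y)+(y\to y+a)+(x+a\to x)$$

is a square. It follows that $\Delta_a\Delta_b\Delta_c(x\to y)\equiv P(x)-P(y)$. These terms cancel over a cycle. ∎

**Appendix B**

*Placing the defects* – For any orientation, the sum of all lines has

$$\lambda=n3^n,\qquad h_{ia}=(n-2)3^{n-1},\qquad \kappa_{iajb}=n3^{n-2}.$$

Let $n$ be even, and pair the directions. A hexagon has $\kappa=0$, by the argument given for squares. It has $h_{ia}=0$ in its own directions. In the other directions it has $h_{ia}=6$ if it lies in $x_i=a$, and zero otherwise. Also $n3^n-3n\equiv0\pmod4$.

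The only remaining condition is that, in each coordinate, each value is taken by a number of the other $n/2-1$ hexagons that is congruent to $n/2-1$ modulo 2. Choose such an assignment uniformly, independently for each coordinate. Two given hexagons then differ in a given outside coordinate with probability tending to $2/3$. By Hoeffding's inequality, all pairwise distances exceed $n/3$ with positive probability. This proves Lemma 4 for even $n$.

For odd $n$, put $N=n+2$. A binary linear code is *doubly even* if all its weights are divisible by 4. Its words are then mutually orthogonal. We construct such a code on $N$ points, together with a partition of the points into one triple and $n-1$ singletons. Each class $I_i$ will be exactly the common zero set of two codewords $\alpha_i,\beta_i$.

For $N=7$ and $N=21$, take the span of the complements of the lines in the projective plane of order 2 or 4. The generators have weight 4 or 16 and even intersections, so the code is doubly even. Every point is the intersection of two lines. The triple lies on a line $L$, and its word $\alpha$ is the complement of $L$. For order 2 take $\beta=\alpha$. For order 4 let $\beta$ be the sum of two lines meeting $L$ in distinct points. For one point off $L$, choose its two lines through two points of the triple. Its pair $(\alpha,\beta)$ then takes three different values on the triple.

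Given a solution on an odd set $P$, add $k\ge3$ pairs of points, where $k+|P|\equiv0\pmod4$. Add as generators the unions of an even number of pairs, and the union of $P$ with one transversal of the pairs. The code remains doubly even.

For a new point, choose a codeword consisting of $P$ and a transversal that avoids the point. Obtain the second word by changing the transversal in the other $k-1$ pairs. For an old class, add to its two words two even unions of pairs that together cover all the new points.

Starting from lengths $7,17,21,27$, this step gives all large lengths congruent to $1,7,3,5$ modulo 8, respectively. The lengths 17 and 27 themselves come from 7 and 21.

Identify the three nonzero elements of $\mathbb F_2^2$ with $\mathbb Z_3$. To a point $p\in I_j$ assign the line in direction $j$ whose $i$-th coordinate is $(\alpha_i(p),\beta_i(p))$ for $i\ne j$. These $N$ lines are distinct. We check the charges after adding them.

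First, $\lambda\equiv3n+3(n+2)\equiv0\pmod4$.

Next, the points outside $I_i$ fall into three parts according to their $i$-th coordinate. The union of any two parts is a codeword. So the sizes of the parts are even and congruent modulo 4, and hence congruent to $N-|I_i|$. Therefore

$$h_{ia}\equiv(n-2)+3(N-|I_i|)-|I_i|\equiv0\pmod4 .$$

Finally, the lines that meet $x_i=a$ form the complement of a codeword. Two such complements intersect in an odd number of points, since $N$ is odd. Thus $\kappa_{iajb}\equiv1+1\equiv0\pmod 2$.

In the last step of the construction we have $|P|\le27$. Choose the transversals for the new points uniformly and independently. Two lines not both indexed by $P$ then differ in each of $n-O(1)$ coordinates with probability at least $1/2$. With positive probability all such pairs are more than $n/3$ apart, which gives Lemma 4(a). ∎

**Appendix C**

*Existence of the template* – We use two standard forms of the local lemma (Erdős and Lovász, 1975), for events determined by independent variables. All the events can be avoided if each has probability at most $p$ and shares variables with at most $1/(4p)$ others. They can also be avoided if, for every event, the events sharing a variable with it, itself included, have total probability at most $1/8$.

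Our variables are the data of each cluster and the label of each rod. Every bad event below depends on polynomially many variables, and every variable affects at most $\exp(O(\log^2n))$ events. It therefore suffices to bound each probability by $\exp(-\Omega(n^{1/4}))$.

*(a)* The random frames and unit order act transitively on the vertices of a fiber, and on its rods. So the expected number of sites of its marked squares and free lines is at most $C\varepsilon q$ through a given vertex, and at most $C\varepsilon$ through a given rod.

For a bundle site through a given vertex, there are at most $|J_A|^3$ possible triples of coordinates. Each has boundedly many positions and is chosen with probability at most $C/|J_A|^3$. The same two bounds therefore hold for bundles. For a rod with directions in $J_A$ the bound is $C\varepsilon q/|J_A|$, and summing it over the relevant blocks $A$ gives $C\varepsilon$.

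Each count in the definition of sparsity thus has mean at most $C\varepsilon\nu$. All these sites lie inside their clusters, and one cluster contributes at most $(\log n)^{O(1)}$ to a count. Choose $q$ so that $C\varepsilon<\delta_0/2$, and apply Hoeffding's inequality.

*(b)* A given fiber differs from its cluster's origin in fewer than half of the coordinates of $J_A$ with probability $\exp(-\Omega(\log^2n))$. The number of clusters in which such a fiber meets a given ball is a sum of independent indicators with mean below 1. It exceeds $n^{1/4}$ with probability $\exp(-\Omega(n^{1/4}))$. Each cluster has only $(\log n)^{O(1)}$ lines meeting the ball.

*(c)* The sparsity follows from Hoeffding's inequality. Call a fresh unit *suitable* for a root and a pattern if the pattern is present and all new rods have label at most $\theta$. This requires boundedly many frames, mirrorings and labels to be right. It therefore has probability at least $4p$, for some $p=p(\theta)>0$ independent of $q$.

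Discard the $O(\log^2n)$ blocks lying in $J_A$ for a block $A$ of the root. For different remaining fresh blocks, suitability depends on disjoint sets of variables. Hence at least $p\nu$ units are suitable, except with probability $e^{-\Omega(n)}$. We impose this for every root and every pattern. Applied to one rod with the empty pattern, it shows that the vertices of that rod are connected through rods with label at most $\theta$. This proves (c).

*(d)* Let $\mathcal S$ be $\delta$-sparse. A new rod either meets the root and has the directions of the fresh unit, or is a neighbor of a rod of the root. Sparsity therefore has two consequences:

- For a given root, at most $C\delta\nu$ fresh units produce a new rod lying in a site of $\mathcal S$.
- A given rod is new for at most $C\delta\nu$ pairs consisting of a root and a fresh unit.

For small $\delta$, each root retains at least $p\nu/2$ suitable units whose new rods avoid $\mathcal S$. Choose among them uniformly and independently. Take as bad events the individual pairs of choices, by different roots, that share a new rod. The events involving a given root have total probability at most $C\delta/p$. The second form of the local lemma applies when $\delta\le\delta(\theta)$.

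Every new rod has label at most $\theta$ and lies in at most five enlarged sites. Every vertex added to a site lies on a new rod. Taking $\delta(\theta)\le\theta$, the final sparsity assertion follows from (c). ∎

**Appendix D**

*A sparse signed decomposition* – By Lemma 3, each bundle is a bounded combination of squares within its site. It remains to treat the part $\Lambda_1$ of $\Lambda$ that lies on residual lines.

Put $D=4(u+1)$. It suffices to express $\Lambda_1$ by squares of which only $O(\sqrt n)$ meet any ball of radius $D$, since their sites are then $o(1)$-sparse. Choose an odd constant $t\ge D+30$, and put $r=6t+D+30$ and $\rho=2r+2$.

*Orientation.* Call digons, oriented lines and hexagons *particles*. Then $\Lambda_1$ is a signed sum of particles, which we list in an order fixed in advance.

The remaining template squares and bundles have zero winding, so they occupy an even number of lines in each direction. The number of residual lines in each direction is therefore odd. An even number remain after the lines of the defects are set aside.

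For odd $n$, orient these alternately along the list, separately in each direction. For even $n$, orient the lines of the hexagons positively, orient two further lines in each direction negatively, and alternate the rest. The erased fibers supply enough lines for this.

All partial sums now have bounded winding numbers, and $\Lambda_1$ has winding numbers zero. Its charges vanish by Lemma 4(b), so $\Lambda_1\in\mathcal L$.

*A walk through the particles.* Choose a vertex of each listed particle. Join consecutive vertices through an independent uniform intermediate vertex, using uniformly random geodesics.

A geodesic starting from a particle visits a given vertex $y$ at distance $d$ with probability at most the reciprocal of the size of the sphere of radius $d$. Put $k=r+2$. For $d\ge k$, a uniform point of the sphere about $y$ is a mixture of uniform distributions on sets of $\Omega(n^k)$ points, each set lying within a ball of radius $k$. For $d\le n/2$, we see this by fixing all but $k$ of the displaced coordinates. For $d>n/2$, we start from a uniform point and change $k$ random displaced coordinates to their third value.

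Hence the particles have density $O(n^{1/2-k})$ on this sphere. Sum over $d$ and over the vertices $y$ of a ball of radius $r$, counting separately the $O(\sqrt n)$ particles within $\rho$ of its center. The expected number of joining paths that meet the ball is $O(\sqrt n)$.

The paths are independent, so more than $n$ of them meet the ball with probability $n^{-\Omega(n)}$. A union bound over the $3^n$ centers gives a walk that visits every ball of radius $r$ only $O(n)$ times.

*Carrying the partial sum.* Follow the walk, keeping the sum of the particles passed so far as a combination of the basic cycles at the current vertex. Reduce the coefficients modulo their orders. This combination consists of $O(n^2)$ particles.

After one step, each of them lies in a four-dimensional subgrid that contains the new vertex and direction 1. The same holds for a newly added particle. Lemma 2, applied in that subgrid, rewrites it in the new basic cycles.

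Each rewriting, and each reduction of a coefficient, is a *relation*. By this we mean a bounded signed sum of particles that equals a bounded combination of squares within distance 4 of the current vertex. Each step uses $O(n^2)$ relations. At the end all coefficients vanish, by Lemma 2. So, as a formal sum of particles, $\Lambda_1$ is a sum of relations, of which $O(n^3)$ are based in any ball of radius $r$.

*Spreading the relations.* Call the listed particles, with their signs, and the negatives of the relations *items*. The items sum formally to zero. We can therefore pair all occurrences of particles in them, so that each pair consists of the same particle with opposite signs.

For each item $\iota$, independently choose uniform vectors $b_1,b_2,b_3$ of weight $t$ with disjoint supports. Put

$$\Psi_\iota=\Delta_{b_1}\Delta_{b_2}\Delta_{b_3},\qquad \Phi_\iota=1-\Psi_\iota .$$

If $b=a_1+\dots+a_t$ is a sum of unit steps, then, because $t$ is odd,

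$$\Delta_b=\sum_{k=1}^t(-1)^{k-1}X_{a_1}\cdots X_{a_{k-1}}\Delta_{a_k}.$$

By Lemma 3, $\Psi_\iota$ therefore sends every particle to a bounded combination of squares. All these operators commute, so $\Phi_\iota-\Phi_{\iota'}=\Phi_\iota\Psi_{\iota'}-\Phi_{\iota'}\Psi_\iota$. It follows that

$$(\mathrm{D1})\qquad \Lambda_1=\sum_{P}\Psi_PP+\sum_{H}\Phi_HH+\sum_{\text{pairs}}\big(\Phi_\iota\Psi_{\iota'}-\Phi_{\iota'}\Psi_\iota\big)Z .$$

Here $P$ ranges over the listed particles and $H$ over the relations. In the last sum, the particle $Z$ occurs positively in $\iota$ and negatively in $\iota'$. Pairs with $\iota=\iota'$ contribute nothing. Every term is a bounded combination of squares.

Fix a ball of radius $D$. The first sum contributes $O(\sqrt n)$ squares that meet it. Only $O(n^3)$ terms of the other sums are close enough to reach it. In such a term, every square carries a translation from an operator $\Phi$. This translation is uniform on a sphere of radius $t$, $2t$ or $3t$, independently of the accompanying $\Psi$. The term therefore meets the ball with probability $O(n^{D-t})$, and the expected number of such terms is below 1.

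Each term depends on at most two items, and each item occurs in boundedly many terms. The terms thus split into boundedly many classes of independent terms. More than $n^{1/4}$ of them meet the ball with probability $\exp(-\Omega(n^{1/4}))$. This event shares variables with only polynomially many others, so the local lemma avoids it for all balls at once. Eq. D1 is then the required decomposition, and Proposition 7 follows. ∎
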